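\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{step}{Step}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}

\title{Finite Value without an Optimal Path: Sharpness of the CRRA Bound in One-Sector Growth Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study concave one-sector growth models in which utility satisfies the Inada conditions and the marginal product of capital exceeds the discount rate near zero. Hosoya solved such models through the Hamilton--Jacobi--Bellman equation, assuming that utility is bounded above by a CRRA function. We show that this bound is sharp for utility that depends on consumption alone. If it holds, every technology that gives a finite value admits an optimal path. If it fails, there is a smooth Ramsey technology for which the value is finite but no optimal path exists from any positive stock. This can happen only when the asymptotic marginal product equals the discount rate. Whenever that product is at least the discount rate, a single integral in the primitives decides whether the value is finite and gives its exact growth. In the Ramsey model, with or without Hosoya's Keynesian fiscal rule, it also decides whether an optimal path exists.
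\end{abstract}

\section{Introduction}
When capital can grow without bound, an optimal growth problem may have no solution. The familiar reason is that lifetime utility can be made infinite. Existence theorems exclude this by requiring discounting to dominate the growth of utility; see Brock and Gale \cite{BG}, Magill \cite{MAG}, and Balder \cite{BAL}. Such conditions are sufficient, but they do not tell us whether a stationary, strictly concave model can go wrong while its value remains finite.

The same question arises for the Hamilton--Jacobi--Bellman (HJB) equation. Hosoya \cite{HO}, extending \cite{HOA}, treats a class of models that contains the Ramsey--Cass--Koopmans (RCK) model and allows a non-smooth fiscal policy. He proves that the value function is the only increasing and concave viscosity solution that satisfies a growth condition. Under any one of three further conditions, he also proves that the associated feedback rule generates an optimal path. These results rest on his Assumption 5, which has two parts. Utility must be bounded above by a constant relative risk aversion (CRRA) function, and the exponent of this function must satisfy an inequality that makes the value finite.

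This paper determines how far that assumption can be relaxed. The inequality can be replaced by finiteness of the value, and the three further conditions can be deleted (Corollary 1). The deletion is the first of the tasks left open in \cite{HO}. The CRRA bound, in contrast, is sharp. For \emph{every} utility function $u(c)$ in the class that violates it, we construct a smooth, strictly concave RCK technology with the following properties (Theorem 3). The value function is finite and is a classical solution to the HJB equation, no increasing and concave solution satisfies the growth condition, and there is no optimal path from any positive stock. We also identify the RCK technologies for which some $u(c)$ behaves in this way, and show that the loss from following the feedback rule can be arbitrarily large (Theorem 4).

These constructions use an exact test. Suppose that the asymptotic marginal product of capital is at least the discount rate; otherwise nothing goes wrong. The path with zero consumption determines a price of capital at each date, up to a factor $\lambda$. Let $\Lambda$ be the set of factors for which a consumer facing these prices obtains lifetime utility below $+\infty$. The value is finite if and only if $\Lambda$ is nonempty, and the limit that the growth condition requires to vanish is proportional to $\inf\Lambda$ (Theorem 1). In the RCK model, with or without the Keynesian rule of \cite{HO}, an optimal path exists if and only if $\Lambda$ is nonempty and open (Theorem 2). The test is modelled on the dual value function of Kramkov and Schachermayer \cite{KS1,KS2}, although the resulting condition on utility differs from theirs.

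Section 2 sets out the model and the results that we quote. Section 3 contains the theorems, and Section 4 gives two explicit examples. Section 5 compares our results with earlier work, and Section 6 concludes. The lemmas are proved in the appendix.

\section{Model and Definitions}
\subsection{Model}
For $\bar k>0$, consider the problem
\begin{align}
\max~~~~~&\int_0^\infty e^{-\rho t}u(c(t),k(t))dt\nonumber\\
\mbox{subject to }~&\dot k(t)=F(k(t),c(t))\mbox{ a.e.},\quad k(0)=\bar k,\label{MODEL}\\
&k(t)\ge0,\quad c(t)\ge0,\quad c(\cdot)\in W.\nonumber
\end{align}
A pair that meets these constraints is \textbf{admissible} if $k(\cdot)$ is locally absolutely continuous and the integral, called its \textbf{payoff}, is defined in $[-\infty,+\infty]$. The \textbf{value function} $\bar V(\bar k)$ is the supremum of the payoffs. An \textbf{optimal path} is an admissible pair whose payoff is finite and equal to $\bar V(\bar k)$.

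We use `increasing' and `decreasing' in the strict sense. For a concave function, $\partial$ denotes the set of supergradients and $D_+$ the right derivative; $D_{k,+}$ is the right derivative in $k$. We write $y_+=\max\{y,0\}$. Assumptions 1--5 are those of \cite{HO}.

\medskip\noindent
\textbf{Assumption 1}. The discount rate $\rho$ is positive. The set $W$ consists either of the locally integrable functions or of the measurable, locally bounded functions.

\medskip\noindent
\textbf{Assumption 2}. The function $u:\R_+^2\to\R\cup\{-\infty\}$ is continuous, concave, and nondecreasing. On $\R_{++}^2$ it is $C^1$ and increasing in $c$. For some $c>0$, $u(c,0)$ is finite.

\medskip\noindent
\textbf{Assumption 3}. The function $F:\R_+^2\to\R$ is continuous, concave, and decreasing in $c$, with $F(0,0)=0$. For $k>0$ it satisfies $F(k,c)>-d_1k-\delta_2(c)$, where $d_1>0$ and $\delta_2$ is increasing, vanishes at $0$, and is linear if $W$ consists of the locally integrable functions. For each $c\ge0$, $F(k,c)>F(0,c)$ for some $k>0$.

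\medskip\noindent
\textbf{Assumption 4}. For each $k>0$, $\frac{\partial u}{\partial c}(\cdot,k)$ decreases from $+\infty$ to $0$, and $\frac{\partial u}{\partial k}(c,k)$ stays bounded as $c\downarrow0$.

\medskip
Let $u_\theta(c)=(c^{1-\theta}-1)/(1-\theta)$ for $\theta\ne1$ and $u_1(c)=\log c$. We say that $u$ has a \textbf{CRRA bound} if, for some $\theta>0$, $a>0$, $b\ge0$, and $C\in\R$,
\begin{equation}\label{CRRA}
u(c,k)\le au_\theta(c)+bu_\theta(k)+C\quad\mbox{for all }c,k>0.
\end{equation}

\noindent
\textbf{Assumption 5}. The bound (\ref{CRRA}) holds, and at some point with $k>0$, $F$ has a supergradient $(\gamma',-\delta)$ such that $\gamma',\delta>0$ and $\rho>(1-\theta)\gamma'$.

\medskip\noindent
\textbf{Assumption 6$'$}. There exists $k_0>0$ such that $\inf_{c\ge0}D_{k,+}F(k_0,c)>\rho$.

\medskip
Assumption 6 of \cite{HO} consists of Assumption 6$'$ and some differentiability requirements near $k=0$. We do not use those requirements, but our counterexamples satisfy them.

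By the \textbf{fiscal model} we mean the case in which $u=u(c)$ and
\begin{equation}\label{FISCAL}
F(k,c)=f(k)-dk-c-B\max\{Af(k)-c,0\}.
\end{equation}
Here $f$ is continuous, concave, and increasing, $f(0)=0$, $d\ge0$, $0<A<1$, and $0\le B<1$. The last term is the Keynesian rule of \cite[Subsection 4.2]{HO}. If $B=0$, we call $F$ an \textbf{RCK technology}. We allow $f$ to be asymptotically linear, as in Jones and Manuelli \cite{JM}.

\subsection{HJB Equation and Known Results}
Let $H(k,p)=\sup_{c\ge0}\{u(c,k)+pF(k,c)\}$. The HJB equation is
\[H(k,V'(k))=\rho V(k),\qquad k>0.\]
Let $\mathscr S$ be the set of its increasing and concave viscosity solutions.

Put $\phi(k)=F(k,0)$. The \textbf{pure accumulation path} $k^+(t,\bar k)$ solves $\dot k=\phi(k)$, $k(0)=\bar k$. As in \cite{HO}, $\mathscr V$ is the set of increasing and concave $V:\R_{++}\to\R$ that satisfy the \textbf{growth condition}
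\begin{equation}\label{GC}
\lim_{T\to\infty}e^{-\rho T}V(k^+(T,\bar k))=0\quad\mbox{for all }\bar k>0.
\end{equation}
We quote the following results from \cite{HO}. All assume Assumptions 1--4.
\begin{enumerate}[(K1)]
\item For $p,k>0$, the supremum defining $H$ is attained at a point $c^*(p,k)>0$ that depends continuously on $(p,k)$ (Proposition 1). The maximizer is unique by strict concavity.
\item Either $\bar V\equiv+\infty$, or $\bar V$ is finite and belongs to $\mathscr S$ (Propositions 2 and 3).
\item An increasing and concave $V$ belongs to $\mathscr S$ if and only if $H(k,p)=\rho V(k)$ for all $k>0$ and $p\in\partial V(k)$ (Lemma 7).
\item If $V$ is concave and $k(t)>0$ is locally absolutely continuous, then so is $V(k(t))$, with derivative $D_+V(k(t))\dot k(t)$ a.e.\ (Lemma 8).
\item If $\phi$ has a supergradient less than $\rho$ at some $k>0$, then every increasing and concave function belongs to $\mathscr V$ (Lemma 2).
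\item Under Assumption 5, $\bar V$ is finite and belongs to $\mathscr V$ (Theorem 1).
\end{enumerate}

\subsection{Prices along the Pure Accumulation Path}
The average product $\alpha(k)=\phi(k)/k$ is nonincreasing and bounded below. Define
\[\gamma=\lim_{k\to\infty}\alpha(k),\qquad\bar\gamma=\alpha(1).\]
Because $F$ is concave and decreasing in $c$,
\begin{equation}\label{MID}
k\alpha(2k)+\tfrac12F(0,2c)\le F(k,c)\le\phi(k).
\end{equation}
Hence, for every $c$, the slopes of $F(\cdot,c)$ are at least $\gamma$ and converge to $\gamma$.

Suppose now that $\gamma\ge\rho$. Then $F$ is increasing in $k$, and $H(\cdot,p)$ is nondecreasing and concave for $p>0$. Define
\[x(t)=k^+(t,1),\quad\beta(k)=\exp\left(\int_1^k\frac{\rho\,dz}{\phi(z)}\right),\quad q(t)=\beta'(x(t))=\frac{\rho e^{\rho t}}{\phi(x(t))}.\]
We have $\beta(k^+(t,\bar k))=e^{\rho t}\beta(\bar k)$, so (\ref{GC}) says that $V(k)/\beta(k)\to0$ as $k\to\infty$. Moreover,
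\begin{equation}\label{BETA}
(\log\beta')'=-\frac{\phi'-\rho}{\phi},\qquad\frac{d}{dt}\log q(t)=\rho-\phi'(x(t))\qquad\mbox{a.e.}
\end{equation}
Thus $\beta$ is concave. Because $\gamma\le\phi'\le\bar\gamma$ on $[1,\infty[$,
\begin{equation}\label{SHIFT}
e^{(\gamma-\rho)\tau}\le\frac{q(t)}{q(t+\tau)}\le e^{(\bar\gamma-\rho)\tau}\qquad(t,\tau\ge0).
\end{equation}

For $\lambda>0$, the \textbf{test integral} is
\[U(\lambda)=\int_0^\infty e^{-\rho t}\,u\bigl(c^*(\lambda q(t),x(t)),x(t)\bigr)_+\,dt.\]
It involves only a static maximization at each date. We set
\[\Lambda=\{\lambda>0\mid U(\lambda)<\infty\},\qquad\lambda^*=\inf\Lambda.\]

\section{Results}
\subsection{Basic Lemmas}
The first lemma records the usual verification argument.

\begin{lem}\label{L1}
Suppose that Assumptions 1--4 hold.
\begin{enumerate}[i)]
\item If $\Phi:\R_+\to\R_+$ is $C^1$ and $H(k,\Phi'(k))\le\rho\Phi(k)$ for all $k\ge0$, then $\bar V\le\Phi$.
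\item Let $V\in\mathscr S$. If $k(t)>0$ is locally absolutely continuous, $c(t)\ge0$ is measurable, and $\dot k\le F(k,c)$ a.e., then
\begin{equation}\label{VER}
\int_0^Te^{-\rho t}u(c(t),k(t))dt\le V(k(0))-e^{-\rho T}V(k(T)).
\end{equation}
Equality holds if and only if $\dot k=F(k,c)$ and $c=c^*(D_+V(k),k)$ a.e.\ on $[0,T]$.
\end{enumerate}
\end{lem}

The second describes the feedback rule of \cite{HO} when the growth condition is not available.

\begin{lem}\label{L2}
Suppose that Assumptions 1--4 and 6$\,'$ hold, and let $V\in\mathscr S$.
\begin{enumerate}[i)]
\item The value $c_V(k)=c^*(p,k)$ is the same for all $p\in\partial V(k)$ and is continuous in $k$. Put $i_V(k)=F(k,c_V(k))$. If $i_V(k)\ne0$, then $V$ is differentiable at $k$. If $i_V(k)\le0$, then
\begin{equation}\label{SIGN}
D_{k,+}F(k,c_V(k))+\frac{1}{D_+V(k)}\frac{\partial u}{\partial k}(c_V(k),k)\le\rho.
\end{equation}
\item The equation $\dot k=i_V(k)$, $k(0)=\bar k$, has a solution on $\R_+$. For any such solution put $c(t)=c_V(k(t))$, and call $(k(t),c(t))$ a \textbf{$V$-path}. Every $V$-path satisfies $\inf_tk(t)>0$ and $k(t)\le k^+(t,\bar k)$, and $e^{-\rho t}u(c(t),k(t))_+$ is integrable. It is therefore admissible, and its payoff is
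\begin{equation}\label{PAY}
V(\bar k)-\lim_{T\to\infty}e^{-\rho T}V(k(T)).
\end{equation}
\item Every optimal path coincides a.e.\ with a $\bar V$-path.
\end{enumerate}
\end{lem}

By i), the $V$-paths are exactly the paths generated by the differential inclusion in \cite[Proposition 4]{HO}.

For $\gamma\ge\rho$, define the \textbf{surplus} and its discounted value by
\begin{align*}
S(k,p)&=H(k,p)-p\phi(k)=\max_{c\ge0}\{u(c,k)-p[\phi(k)-F(k,c)]\},\\
\sigma(t,\lambda)&=e^{-\rho t}S(x(t),\lambda q(t)).
\end{align*}
Both functions are continuous, and nonincreasing in the second variable.

\begin{lem}\label{L3}
Suppose that Assumptions 1--4 hold and $\gamma\ge\rho$. Then $r(t)=e^{-\rho t}+\alpha(x(t))-\alpha(4x(t))$ is integrable on $\R_+$, and for some constant $C$,
\begin{equation}\label{LOW}
\sigma(t,\lambda)\ge-C(1+\lambda)r(t)\quad\mbox{for all }t\ge0,\ \lambda>0.
\end{equation}
If $\lambda\in\Lambda$, then $\sigma(\cdot,\lambda)$ is integrable. If $\sigma(\cdot,\lambda)$ is integrable, then $]\lambda,\infty[\,\subset\Lambda$.
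\end{lem}

In particular, a nonempty $\Lambda$ is either $]\lambda^*,\infty[$ with $\lambda^*\ge0$ or $[\lambda^*,\infty[$ with $\lambda^*>0$.

\subsection{Finiteness and the Growth Condition}
\begin{thm}\label{T1}
Suppose that Assumptions 1--4 hold.
\begin{enumerate}[i)]
\item If $\gamma<\rho$, then $\bar V$ is finite and belongs to $\mathscr V$.
\item If $\gamma\ge\rho$, then $\bar V$ is finite if and only if $\Lambda\ne\emptyset$. In that case,
\[\lim_{k\to\infty}\frac{\bar V(k)}{\beta(k)}=\lambda^*,\]
so that $\bar V\in\mathscr V$ if and only if $\lambda^*=0$.
\item If $\gamma>\rho$, then $\Lambda$ is either empty or $\R_{++}$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\gamma<\rho$. A supporting plane of $F$ at $(k,1)$ with $k$ large gives $F(k,c)\le C+\gamma'k-\delta c$ on $\R^2_+$, where $\gamma'<\rho$ and $\delta>0$. Enlarging $C>0$, we also have $u(c,k)\le C(1+c+k)$. For large $p$, it follows that $H(k,p)\le C(1+p)+\rho pk$. Lemma \ref{L1} with $\Phi(k)=pk+C(1+p)/\rho$, together with (K2) and (K5), proves i).

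From now on let $\gamma\ge\rho$. In view of Lemma \ref{L3}, Steps 1 and 2 below prove ii), and Step 3 proves iii).

\begin{step}
If $\sigma(\cdot,\lambda)$ is integrable, then $\bar V$ is finite and $\limsup_{k\to\infty}\bar V(k)/\beta(k)\le\lambda$.
\end{step}

\begin{proof}[{\bf Proof of Step 1}]
Write $\sigma_+(t)=\sigma(t,\lambda)_+$. We first show that $\sigma_+(t)\to0$. Let $0\le\tau\le\delta$. By monotonicity of $H$ and $S$, and by (\ref{SHIFT}),
\begin{align*}
e^{\rho t}(\sigma(t,\lambda)+\rho\lambda)&=H(x(t),\lambda q(t))\le H(x(t+\tau),\lambda q(t))\\
&\le S(x(t+\tau),\lambda q(t+\tau))+\lambda q(t)\phi(x(t+\tau))\\
&\le e^{\rho t}\bigl(e^{\rho\delta}\sigma_+(t+\tau)+\rho\lambda e^{\bar\gamma\delta}\bigr).
\end{align*}
Averaging over $\tau$ gives $\limsup_{t\to\infty}\sigma(t,\lambda)\le\rho\lambda(e^{\bar\gamma\delta}-1)$, and $\delta>0$ is arbitrary.

Fix $\varepsilon>0$, and choose $t_1$ such that $\sigma_+\le\rho\varepsilon$ on $[t_1,\infty[$. For a constant $C\ge0$, define
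\[\Phi(x(t))=e^{\rho t}\left(\lambda+\varepsilon+\int_t^\infty\sigma_+(s)ds\right)+C\qquad(t\ge t_1),\]
and extend $\Phi$ to $[0,x(t_1)]$ by its tangent line. For $k=x(t)$ with $t\ge t_1$, differentiation gives
\[\Phi'(k)\phi(k)=\rho(\Phi(k)-C)-e^{\rho t}\sigma_+(t)\ge\rho\lambda e^{\rho t}.\]
Hence $\Phi'(k)\ge\lambda q(t)$, and
\[H(k,\Phi'(k))\le\Phi'(k)\phi(k)+e^{\rho t}\sigma_+(t)\le\rho\Phi(k).\]
On $[0,x(t_1)]$, $H(k,\Phi'(k))$ is at most its value at $x(t_1)$, which does not depend on $C$. For large $C$, Lemma \ref{L1} therefore yields $\bar V\le\Phi$. Finally, $\Phi/\beta\to\lambda+\varepsilon$.
\end{proof}

\begin{step}
If $\bar V$ is finite, then $\bar V/\beta$ converges to some $v_\infty\in\R_+$, and
\begin{equation}\label{SLOPE}
\limsup_{k\to\infty}\frac{D_+\bar V(k)}{\beta'(k)}\le v_\infty.
\end{equation}
Moreover, $\sigma(\cdot,\lambda)$ is integrable for every $\lambda>v_\infty$.
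\end{step}

\begin{proof}[{\bf Proof of Step 2}]
Put $v(t)=e^{-\rho t}\bar V(x(t))$ and $\mu(t)=D_+\bar V(x(t))/q(t)$. By (K2)--(K4),
\begin{equation}\label{VDOT}
\dot v(t)=-\sigma(t,\mu(t))\quad\mbox{a.e.}
\end{equation}
For $k\ge1$, concavity gives $kD_+\bar V(k)\le2(\bar V(k)-\bar V(1/2))$. Because $\phi(k)\le\bar\gamma k$, we obtain $\mu\le C(1+|v|)$ for some $C$. Thus $\dot v\le C'(1+|v|)r$ by (\ref{LOW}). Also, $v(t)\ge e^{-\rho t}\bar V(1)$. Gronwall's inequality shows that $v$ is bounded. Then $(\dot v)_+$ is integrable, and $v$ has a limit $v_\infty\ge0$.

For $0<\tau\le t$, concavity and (\ref{SHIFT}) give
\[\bar V(x(t))-\bar V(x(t-\tau))\ge D_+\bar V(x(t))\,\tau\phi(x(t-\tau))\ge\mu(t)\rho\tau e^{\rho t-\bar\gamma\tau}.\]
Hence $\limsup\mu\le v_\infty e^{\bar\gamma\tau}(1-e^{-\rho\tau})/(\rho\tau)$. Letting $\tau\downarrow0$ proves (\ref{SLOPE}). If $\lambda>v_\infty$, then (\ref{VDOT}) implies that $\sigma(t,\lambda)\le-\dot v(t)$ for almost all large $t$. With (\ref{LOW}), this proves integrability.
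\end{proof}

\begin{step}
If $\gamma>\rho$ and $\lambda_0\in\Lambda$, then $\sigma(\cdot,\lambda)$ is integrable for every $\lambda>0$.
\end{step}

\begin{proof}[{\bf Proof of Step 3}]
Let $1\le k\le k'$ and $k''=2k'-k$. Concavity gives $H(k,p)\le2H(k',p)-H(k'',p)$. By (\ref{MID}),
\[H(k'',p)\ge u(1,1)+\tfrac p2F(0,2)+pk''\alpha(4k').\]
Because $\phi(k)\ge k\alpha(4k')$, there is a constant $C$ such that
\[S(k,p)\le2S(k',p)+2pk'[\alpha(k')-\alpha(4k')]+C(1+p).\]
Choose $\tau\ge0$ with $\lambda e^{(\gamma-\rho)\tau}\ge\lambda_0$, and take $k=x(t)$, $k'=x(t+\tau)$, and $p=\lambda q(t)$. By (\ref{SHIFT}), $p\ge\lambda_0q(t+\tau)$, and both $p$ and $e^{-\rho t}pk'$ are bounded in $t$. Therefore
\[\sigma(t,\lambda)\le2e^{\rho\tau}\sigma(t+\tau,\lambda_0)+C'r(t+\tau),\]
and Lemma \ref{L3} gives the claim.
\end{proof}
All three assertions follow.
\end{proof}
\setcounter{step}{0}

\begin{cor}\label{C1}
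Suppose that Assumptions 1--4 and 6$\,'$ hold and that $\bar V$ is finite.
\begin{enumerate}[i)]
\item If $\gamma\ne\rho$, or if $u$ has a CRRA bound, then $\bar V\in\mathscr V$.
\item If $\bar V\in\mathscr V$, then $\mathscr S\cap\mathscr V=\{\bar V\}$ and every $\bar V$-path is optimal.
\item If $\bar V\notin\mathscr V$, then $\mathscr S\cap\mathscr V=\emptyset$, and $\bar V$ is the only $V\in\mathscr S$ such that $V/\beta\to\lambda^*$.
\end{enumerate}
\end{cor}

\begin{proof}
If $\gamma\ne\rho$, then i) is contained in Theorem \ref{T1}. If $\gamma=\rho$, take $(\gamma',-\delta)\in\partial F(k,1)$. Then $\delta>0$, and $\gamma'\to\rho$ as $k\to\infty$. Hence any CRRA bound implies Assumption 5, and (K6) applies.

Let $V_1,V_2\in\mathscr S$. Applying Lemma \ref{L1} to both functions along a $V_1$-path gives
\begin{equation}\label{COMP}
V_1(\bar k)-V_2(\bar k)\le e^{-\rho T}[V_1(k(T))-V_2(k(T))].
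\end{equation}
Along this path, $e^{-\rho T}V(k(T))\to0$ for every $V\in\mathscr V$, because $0<\inf k\le k(T)\le k^+(T,\bar k)$. Together with (\ref{PAY}) and (\ref{COMP}), this proves ii).

In case iii), $\gamma=\rho$ and $\lambda^*>0$. If $(V_1-V_2)/\beta\to0$, the right-hand side of (\ref{COMP}) tends to zero, since $e^{-\rho T}\beta(k(T))\le\beta(\bar k)$. This gives uniqueness. Finally, let $V\in\mathscr S$ and let $(k,c)$ be admissible. Because $F$ and $u$ are nondecreasing in $k$, (\ref{VER}) for $(k+\varepsilon,c)$ bounds the payoff of $(k,c)$ by $V(\bar k+\varepsilon)$. Thus $V\ge\bar V$, and so $V\notin\mathscr V$.
\end{proof}

In particular, the conclusion of \cite[Corollary 1]{HO} holds under Assumptions 1--6 of that paper with no further condition. Also, in the fiscal model with $f'(0+)=\infty$ and $f'(\infty)=0$, we have $\gamma=-d<\rho$, so no CRRA bound is needed there.

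\subsection{Existence of an Optimal Path}
When $\lambda^*>0$, the limit in (\ref{PAY}) may or may not vanish. To decide this, we need a lower bound on the slope of $\bar V$.

\begin{lem}\label{L4}
Suppose that Assumptions 1--4 hold, $\gamma\ge\rho$, and $\bar V$ is finite. If $\phi(k)-F(k,c)$ is nonincreasing in $k$, then $D_+\bar V(k)\ge\lambda^*\beta'(k)$ for all $k>0$.
\end{lem}

This lemma applies to the fiscal model, where $\phi(k)=(1-AB)f(k)-dk$ and
\begin{equation}\label{COST}
\phi(k)-F(k,c)=c-B\min\{c,Af(k)\}.
\end{equation}
Write $\chi=(u')^{-1}$. The first-order condition shows that $c^*(p,k)$ is the point of $[\chi(p),\chi((1-B)p)]$ nearest to $Af(k)$. Hence $c^*$ is nonincreasing in $p$ and nondecreasing in $k$.

\begin{thm}\label{T2}
Consider the fiscal model under Assumptions 1--4 and 6$\,'$, and suppose that $\gamma\ge\rho$. If $\Lambda$ is nonempty and open, then an optimal path exists for every $\bar k>0$. Otherwise, there is no optimal path for any $\bar k>0$. If $0<\lambda^*<\infty$, then $\bar V$ is $C^1$.
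\end{thm}

\begin{proof}
The cases $\Lambda=\emptyset$ and $\lambda^*=0$ follow from Theorem \ref{T1} and Corollary \ref{C1}. Suppose that $0<\lambda^*<\infty$, and write $i=i_{\bar V}$.

\begin{step}
We have $0<i<\phi$, and $\bar V$ is $C^1$. Define
\[\Delta(k)=\int_k^\infty\left(\frac1{i(z)}-\frac1{\phi(z)}\right)dz.\]
If $\Delta(1)=\infty$, an optimal path exists for every $\bar k$. Otherwise, it exists for no $\bar k$.
\end{step}

\begin{proof}[{\bf Proof of Step 1}]
If $q$ had a positive limit, then $c^*(\lambda q(t),x(t))$ would be bounded for each $\lambda$, and $\lambda^*$ would be zero. Thus $q\to0$. By (\ref{BETA}) and concavity, $D_+\phi>\rho$ everywhere. Because $D_{k,+}F\ge D_+\phi$ by (\ref{COST}), Lemma \ref{L2} shows that $i>0$ and that the concave function $\bar V$ is differentiable, hence $C^1$. Also $i<\phi$, since $c_{\bar V}>0$.

The $\bar V$-path from $\bar k$ is therefore unique and increases to infinity, with $T=\int_{\bar k}^{k(T)}dz/i(z)$. It follows that
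\begin{equation}\label{DELAY}
e^{-\rho T}\beta(k(T))\downarrow\beta(\bar k)e^{-\rho\Delta(\bar k)}\quad\mbox{as }T\to\infty.
\end{equation}
Thus $\Delta(\bar k)$ is the total delay relative to pure accumulation. By Theorem \ref{T1} and (\ref{PAY}), the payoff of this path is $\bar V(\bar k)-\lambda^*\beta(\bar k)e^{-\rho\Delta(\bar k)}$. Finiteness of $\Delta(\bar k)$ does not depend on $\bar k$, so Lemma \ref{L2} iii) gives the claim.
\end{proof}

\begin{step}
If $\lambda^*\in\Lambda$, then $\Delta(1)<\infty$.
\end{step}

\begin{proof}[{\bf Proof of Step 2}]
The $\bar V$-path from $x(t_0)$, $t_0\ge0$, satisfies $k(t)\le x(t_0+t)$. Lemma \ref{L4} and monotonicity give
\begin{equation}\label{CUP}
c(t)\le c^*(\lambda^*q(t_0+t),x(t_0+t)).
\end{equation}
Its payoff is thus at most $e^{\rho t_0}$ times the tail of the integral $U(\lambda^*)$ beyond $t_0$. This bound is $o(e^{\rho t_0})$, whereas $e^{-\rho t_0}\bar V(x(t_0))\to\lambda^*>0$. For large $t_0$ the path is not optimal, and so $\Delta$ is finite.
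\end{proof}

\begin{step}
If $\Delta(1)<\infty$, then $\lambda^*\in\Lambda$.
\end{step}

\begin{proof}[{\bf Proof of Step 3}]
The function $c_{\bar V}$ is nondecreasing, and $1/i-1/\phi\ge(1-B)c_{\bar V}/\phi^2$. Hence, for $k\ge1$,
\[\Delta(k)\ge\frac{(1-B)c_{\bar V}(k)}{\bar\gamma^2k}.\]
Thus $c_{\bar V}(k)/k\to0$. Because $f(k)\ge\rho k$, there is $t_1\ge0$ such that $c_{\bar V}(k)<Af(k)$ for $k\ge x(t_1)$. Near these points $(k,c_{\bar V}(k))$, we have $F(k,c)=\phi(k)-(1-B)c$.

Take nearby $k<k'$ in this range, and let $p=\bar V'(k)$ and $p'=\bar V'(k')$. Insert the maximizer at each point into the HJB equation at the other. This gives
\begin{align*}
p'[\phi(k')-\phi(k)]+(p'-p)i(k)&\le\rho[\bar V(k')-\bar V(k)]\\
&\le p[\phi(k')-\phi(k)]+(p'-p)i(k').
\end{align*}
Since $i$ is positive and continuous, $\bar V'$ is locally Lipschitz in this range, and $(\log\bar V')'=-(\phi'-\rho)/i$ a.e. By (\ref{SLOPE}) and Lemma \ref{L4}, $\bar V'/\beta'\to\lambda^*$. Put $\tau=\Delta(x(t_1))$. Using (\ref{BETA}), we obtain, for $k\ge x(t_1)$,
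\[\log\frac{\bar V'(k)}{\lambda^*\beta'(k)}=\int_k^\infty(\phi'-\rho)\left(\frac1i-\frac1\phi\right)dz\le\tau(D_+\phi(k)-\rho).\]
On the other hand, (\ref{BETA}) gives $\log[q(t)/q(t+\tau)]\ge\tau(D_+\phi(x(t+\tau))-\rho)$. Therefore
\[\bar V'(x(t+\tau))\le\lambda^*q(t)\qquad(t\ge t_1).\]
By (\ref{DELAY}), the $\bar V$-path from $x(t_1+2\tau)$ satisfies $k(t)\ge x(t+\tau)$. Hence $c(t)\ge c^*(\lambda^*q(t),x(t))$ for $t\ge t_1$. Since $e^{-\rho t}u(c(t))_+$ is integrable by Lemma \ref{L2}, $U(\lambda^*)$ is finite.
\end{proof}
The theorem follows from Steps 1--3.
\end{proof}
\setcounter{step}{0}

\subsection{Sharpness of the CRRA Bound}
For $u=u(c)$ and an RCK technology, the test integral is
\begin{equation}\label{URCK}
U(\lambda)=\int_0^\infty e^{-\rho t}w(\lambda q(t))_+dt,\qquad w(p)=u(\chi(p)).
\end{equation}
Utility enters only through $w$, and technology only through $q$. We now fix each in turn and choose the other so that $\Lambda$ contains its infimum.

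\begin{thm}\label{T3}
Suppose that $u=u(c)$ and that Assumptions 1, 2, and 4 hold. The following statements are equivalent.
\begin{enumerate}[i)]
\item The function $u$ has a CRRA bound.
\item For every $F$ satisfying Assumptions 3 and 6$\,'$ for which $\bar V$ is finite, $\bar V\in\mathscr V$.
\item For every such $F$ and every $\bar k>0$, an optimal path exists.
\end{enumerate}
If i) fails, there is a technology $F(k,c)=f(k)-c$, with $f$ of class $C^\infty$ on $\R_{++}$, $f'>0>f''$, $f(0)=0$, and $f'(0+)=\infty$, such that $\bar V$ is a finite $C^1$ solution to the HJB equation, $\mathscr S\cap\mathscr V=\emptyset$, and no optimal path exists for any $\bar k>0$.
\end{thm}

\begin{proof}
By Corollary \ref{C1}, i) implies ii) and ii) implies iii). It remains to prove the last assertion. Suppose that i) fails, and let $\omega(s)=w(e^{-s})_+$ for $s\ge0$. This function is continuous and nondecreasing.

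\begin{step}
For every $n>0$, $\int_0^\infty e^{-ns}d\omega(s)=\infty$.
\end{step}

\begin{proof}[{\bf Proof of Step 1}]
Otherwise $\omega(s)\le Ke^{ns}$ for some $K$. By concavity, $u(c)\le w(p)+pc$ for all $p>0$. For $c\ge1$, the choice $p=c^{-1/(n+1)}$ gives $u(c)\le(K+1)c^{n/(n+1)}$. For $c\le1$, $u(c)\le u(1)$. Hence (\ref{CRRA}) holds with $\theta=1/(n+1)$ and $b=0$, a contradiction.
\end{proof}

\begin{step}
There is a $C^\infty$ function $h$ on $\R_+$ with $h(0)=1$, $h'>0$, and $h(\infty)=\infty$ such that $m(s)=\exp(-\int_0^sh)$ satisfies
\[\int_0^\infty m(s)d\omega(s)<\infty,\qquad\int_\varepsilon^\infty m(s-\varepsilon)d\omega(s)=\infty\quad(0<\varepsilon\le1).\]
\end{step}

\begin{proof}[{\bf Proof of Step 2}]
Let $\eta$ be smooth and nondecreasing, equal to $0$ on $]-\infty,0]$ and to $1$ on $[1,\infty[$. Start with $h_0(s)=2-e^{-s}$ and $s_1=0$. Given a bounded $h_{j-1}$ and a point $s_j$, put
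\[h_j(s)=h_{j-1}(s)+b_j\eta(b_j(s-s_j)),\qquad m_j(s)=\exp\left(-\int_0^sh_j\right).\]
As $b_j\to\infty$, $m_j(s)\to0$ for each $s>s_j$. Since $d\omega$ has no atoms, we can fix $b_j\ge j^2$ such that
\[\int_{s_j}^{s_j+2}m_j\,d\omega\le2^{-j}.\]
Because $h_j$ is bounded, Step 1 allows us to choose $s_{j+1}>s_j+2$ such that
\[\int_{s_j+2}^{s_{j+1}}m_j\,d\omega=2^{-j}.\]
Let $h=\lim h_j$. Then $h=h_j$ on $[0,s_{j+1}]$, so $h$ has the stated properties and $\int m\,d\omega\le2$. Moreover, $h\ge j^2$ on $[s_j+1,\infty[$. Thus $m(s-\varepsilon)\ge e^{\varepsilon j^2}m(s)$ on $[s_j+2,s_{j+1}]$, and the second integral is at least $\sum_j2^{-j}e^{\varepsilon j^2}=\infty$.
\end{proof}

\begin{step}
There is a function $f$ of the required form for which $\gamma=\rho$ and $\Lambda=[3,\infty[$.
\end{step}

\begin{proof}[{\bf Proof of Step 3}]
Define $\psi$ by $m(\psi(t))=e^{-\rho t}$. Then $\psi'=\rho/h(\psi)$ decreases from $\rho$ to $0$, and $\psi''<0$. Define $f$ on $[1,\infty[$ by
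\[x(t)=1+3\rho\int_0^te^{\rho z+\psi(z)}dz,\qquad f(x(t))=\dot x(t).\]
We have $f'(x(t))=\rho+\psi'(t)$, so $f''<0$ and $f'(\infty)=\rho$. Because $f(1)=3\rho>2\rho=f'(1)$, we can extend $f'$ smoothly to $]0,1]$ with negative derivative, with $f'(0+)=\infty$, and with $\int_0^1f'=f(1)$. Then $f(0)=0$, and Assumptions 3 and 6$'$ hold.

By construction, $x$ is the pure accumulation path from $1$, and $q=e^{-\psi}/3$. For $\varepsilon\ge0$, the substitution $s=\psi(t)$ and Tonelli's theorem give
\[\rho U(3e^{-\varepsilon})=\int_0^\infty\omega(s+\varepsilon)h(s)m(s)ds=\omega(\varepsilon)+\int_\varepsilon^\infty m(s-\varepsilon)d\omega(s).\]
Step 2 now shows that $\Lambda=[3,\infty[$.
\end{proof}
Theorems \ref{T1} and \ref{T2} and Corollary \ref{C1} iii) give the conclusion.
\end{proof}
\setcounter{step}{0}

\begin{thm}\label{T4}
Let $F(k,c)=\phi(k)-c$ be an RCK technology, and suppose that Assumptions 1, 3, and 6$\,'$ hold. There exists $u=u(c)$ satisfying Assumptions 2 and 4 for which $\bar V$ is finite and no optimal path exists, if and only if
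\begin{equation}\label{TECH}
\gamma=\rho\quad\mbox{and}\quad\int_1^\infty\frac{\phi(k)-\rho k}{k^2}dk=\infty.
\end{equation}
Under $(\ref{TECH})$, for any $M\ge1$, one can choose such a $u$ of class $C^\infty$ on $\R_{++}$ with $u''<0$, so that $u(c)=\log c$ for $c\le M$, $\bar V(1)>M$, and the $\bar V$-path from $1$ has payoff less than $-M$.
\end{thm}

\begin{proof}
By Corollary \ref{C1}, we may assume that $\gamma=\rho$. Then $k\beta'(k)/\beta(k)\to1$ and
\[\log\frac{k}{\beta(k)}=\int_1^k\frac{\phi(z)-\rho z}{z\phi(z)}dz.\]
Hence the integral in (\ref{TECH}) diverges if and only if $q\to0$. If $q$ has a positive limit, then $\lambda^*=0$ by (\ref{URCK}), and an optimal path exists for every $\bar k$.

Suppose that $q\to0$. By (\ref{BETA}), $q$ is decreasing and $q(t+\tau)/q(t)\to1$ for each fixed $\tau$. Fix $L>0$. Choose $t_j\uparrow\infty$ such that $Lq(t_1)<1/M$, $t_j\ge j/\rho$, and
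\[q(t_j+1)\ge(1-1/j)\,q(t_j-j/\rho).\]
Let $\eta_j(p)$ be smooth and nonincreasing, equal to $1$ for $p\le Lq(t_j+1)$ and to $0$ for $p\ge Lq(t_j)$. Define
\[w(p)=-\log p+\sum_{j\ge1}2^{-j}e^{\rho t_j}\eta_j(p),\qquad\chi(p)=-\int_p^\infty\frac{w'(z)}{z}dz.\]
The sum is locally finite on $\R_{++}$. We have $\chi'<0$ and $\chi(p)\ge1/p$, with equality for $p\ge1/M$. Thus $u=w\circ\chi^{-1}$ is smooth and $u'=\chi^{-1}$. It satisfies Assumptions 2 and 4, and $u(c)\ge\log c$, with equality for $c\le M$.

Since $\eta_j(Lq(t))=0$ for $t\le t_j$, the sum contributes at most $1/\rho$ to the integral of $e^{-\rho t}w(Lq(t))$. Also, $|\log q(t)|$ grows at most linearly. Hence $L\in\Lambda$, and
\begin{equation}\label{BAD}
\int_0^\infty e^{-\rho t}w(Lq(t))dt\le C-\rho^{-1}\log L,
\end{equation}
where $C$ depends only on $\phi$ and $\rho$. If $\lambda<L$ and $j$ is large, then $\lambda q(t)\le Lq(t_j+1)<1$ for all $t\ge t_j-j/\rho$. This gives $U(\lambda)\ge\rho^{-1}(e/2)^j$ for all large $j$. Therefore $\Lambda=[L,\infty[$. By Theorems \ref{T1} and \ref{T2}, $\bar V$ is finite and there is no optimal path for any $\bar k$.

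By (\ref{CUP}) with $t_0=0$, the payoff of the $\bar V$-path from $1$ is bounded by (\ref{BAD}). Lemma \ref{L4} and the constant path at $1/2$ give
\[\bar V(1)\ge\bar V(1/2)+L(1-\beta(1/2))\ge\rho^{-1}\log\phi(1/2)+L(1-\beta(1/2)).\]
It suffices to take $L$ large.
\end{proof}

\section{Examples}
\subsection{Capital in the Utility Function}
Let $F(k,c)=\phi(k)-c$ be any RCK technology that satisfies Assumptions 3 and 6$'$, with $\gamma=\rho$ and with a convergent integral in (\ref{TECH}). A simple case is $\rho=1$ and $F(k,c)=k+\sqrt k-c$. Let
\[u(c,k)=\log c+\frac{ck}{c+k},\]
which satisfies Assumptions 2 and 4. We show that the value is finite and no optimal path exists.

As seen in the proof of Theorem \ref{T4}, $\beta'$ converges to some $q_\infty>0$. Thus $k^+(t,\bar k)$ lies between two positive multiples of $\bar ke^{\rho t}$ for $\bar k\ge1$. The first-order condition for $c=c^*(p,k)$ is
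\[\frac1c+\frac{k^2}{(c+k)^2}=p.\]
If $p\ge1$, then $1/c\ge c/(c+k)$, so $c\le1+\sqrt k$ and $u(c,k)\le2+2\sqrt k$. If $p\le p_0<1$, then $c/(c+k)\ge1-\sqrt{p_0}$, so $u(c,k)\ge(1-\sqrt{p_0})k$ for large $k$. Hence $\Lambda=[1/q_\infty,\infty[$, and Theorem \ref{T1} gives
\[\bar V(k)/k\to1.\]
However, $D_+\bar V\ge1$ by Lemma \ref{L4}. Every $\bar V$-path from $\bar k\ge1$ therefore has payoff at most $C\sqrt{\bar k}$, and the limit in (\ref{PAY}) is positive when $\bar k$ is large. Because $\partial u/\partial k>0$, inequality (\ref{SIGN}) never holds, so every $\bar V$-path increases to infinity. The limit in (\ref{PAY}) is thus positive for every $\bar k>0$, and Lemma \ref{L2} excludes an optimal path.

With Theorem \ref{T4}, this shows that, once utility may depend on capital, \emph{every} RCK technology in our class with $\gamma=\rho$ admits a counterexample.

\subsection{An RCK Model with an Explicit Threshold}
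Let $\rho=1$, $F(k,c)=f(k)-c$, $f(0)=0$, and, for a parameter $\nu\ge0$,
\[f'(k)=1+\frac1{2\log(1+\sqrt k)},\qquad u'(c)=\frac1{\log(1+c)+\nu\log(1+\log(1+c))}.\]
Assumptions 1--4 and 6$'$ hold, and $\gamma=1$. As $k\to\infty$, (\ref{BETA}) gives
\[-(\log\beta')'=\frac1{k\log k}+O\left(\frac1{k\log^2k}\right).\]
Hence $1/\beta'(k)=L\log k+O(1)$ for some $L>0$. For $c=\chi(\lambda\beta'(k))$, we then have
\[\log c+\nu\log\log c=(L/\lambda)\log k+O(1).\]
Because $u(c)\sim c/\log c$, the value $u(c)$ is of order $k^{L/\lambda}(\log k)^{-\nu-1}$. Under the substitution $k=x(t)$, the measure $e^{-t}dt=dk/(\beta f)$ is of order $k^{-2}\log k\,dk$. Thus $U(\lambda)$ is finite exactly when
\[\int_2^\infty k^{L/\lambda-2}(\log k)^{-\nu}dk<\infty.\]
For every $\nu$, $\lambda^*=L$, so $\bar V$ is finite and violates the growth condition. By Theorem \ref{T2}, an optimal path exists if and only if $\nu\le1$.

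\section{Discussion}
The nearest counterexamples for the HJB equation are in Hosoya \cite{HOA,HOB}. With $u(c)=c$ and $f(k)=\sqrt k$, the value is finite but does not solve the equation. With $u(c)=c+\sqrt c$, $f(k)=k$, and $\rho=1$, the value function $k+\sqrt k$ violates the growth condition, although optimal paths exist. In both examples marginal utility stays away from zero, so Assumption 4 fails. Our examples satisfy every assumption of \cite{HO} except Assumption 5. Their value functions solve the equation, and the feedback rule generates admissible interior paths. The paths fail to be optimal when they postpone a positive part of the value forever.

Non-existence under a single linear budget constraint was studied by Yaari \cite{YA} and Aumann and Perles \cite{AP}. The closest results to ours are those of Kramkov and Schachermayer \cite{KS1,KS2} on portfolio choice. They show that an optimum exists when the dual value function is finite everywhere, and that it can fail to exist when this function has a finite slope at the endpoint of its domain. We took this idea from them: $\int_0^\infty\sigma(t,\lambda)dt$ plays the part of their dual value function. In our problem, however, the constraint is nonlinear and the return on capital depends on the chosen path. The content of Theorems \ref{T1} and \ref{T2} is that the prices along the pure accumulation path nevertheless give the exact answer.

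The two settings also lead to different conditions on utility. In \cite{KS1}, finite value guarantees existence in every market if and only if the asymptotic elasticity $\limsup_{c\to\infty}cu'(c)/u(c)$ is less than one. That condition is strictly stronger than a CRRA bound; see \cite[Section 6]{KS1}. The difference arises because a stationary concave technology forces $\log q$ to be convex, by (\ref{BETA}). The proof of Theorem \ref{T3} has to respect this restriction, which is why $h$ must be increasing.

Finally, for given $u$ and $F$ in our class, Corollary \ref{C1} shows that a finite value without an optimal path can occur at only one discount rate, $\rho=\gamma$. The counterexamples are therefore necessarily borderline cases. At every other discount rate for which Assumption 6$'$ holds, finiteness alone justifies the method of \cite{HO}.

\section{Concluding Remarks}
For utility that depends on consumption alone, the CRRA bound is exactly the condition under which a finite value guarantees the growth condition and an optimal path for all technologies in our class. For a given model with $\gamma\ge\rho$, the test integral decides finiteness and the growth condition. In the fiscal model, it also decides existence.

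Two questions remain open. First, we have no necessary and sufficient condition for existence for general $u(c,k)$ and $F(k,c)$ when $\lambda^*>0$. Second, with several capital goods there is no single pure accumulation path, and we do not know whether a CRRA bound together with a finite value still suffices.

\appendix
\section{Proofs of Lemmas}

\begin{proof}[{\bf Proof of Lemma \ref{L1}}]
Along an admissible pair,
\[\frac d{dt}[e^{-\rho t}\Phi(k)]=e^{-\rho t}[\Phi'(k)F(k,c)-\rho\Phi(k)]\le-e^{-\rho t}u(c,k)\quad\mbox{a.e.}\]
Integration and $\Phi\ge0$ give i). For ii), put $p=D_+V(k(t))>0$. By (K3),
\[u(c,k)+p\dot k\le u(c,k)+pF(k,c)\le\rho V(k).\]
Both inequalities are equalities exactly when $\dot k=F(k,c)$ and $c=c^*(p,k)$. Multiply by $e^{-\rho t}$ and integrate, using (K4).
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{L2}}]
i) The first argument is taken from the proof of \cite[Proposition 6]{HO}. Suppose that $p$ is interior to $\partial V(k)$, and let $c=c^*(p,k)$. By (K3), the affine function $p'\mapsto u(c,k)+p'F(k,c)$ attains its maximum $\rho V(k)$ over $\partial V(k)$ at $p$. Hence $F(k,c)=0$, and $c$ is the maximizer for every $p'\in\partial V(k)$. Thus $c_V$ is well defined, and $i_V$ vanishes at every kink of $V$. Continuity follows from (K1), because $\partial V$ is locally bounded and has a closed graph.

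Next let $k'>k$, $p=D_+V(k)$, $p'=D_+V(k')$, and $c=c_V(k)$. By concavity and (K3),
\begin{align*}
\rho p(k'-k)&\ge\rho[V(k')-V(k)]\\
&\ge u(c,k')-u(c,k)+p'[F(k',c)-F(k,c)]+(p'-p)i_V(k).
\end{align*}
If $i_V(k)\le0$, the last term is nonnegative. Divide by $p(k'-k)$ and let $k'\downarrow k$. Since $p'\to p$, we obtain (\ref{SIGN}).

ii) By i) and Assumption 6$'$, $i_V>0$ on $]0,k_0]$. Moreover, $i_V\le\phi$, and $\phi$ is locally Lipschitz on $\R_{++}$. Every local solution therefore satisfies $\min\{\bar k,k_0\}\le k(t)\le k^+(t,\bar k)$. Peano's theorem and continuation give a solution on $\R_+$. The function $c(t)$ is continuous, so it belongs to $W$.

Let $k_1=\min\{\bar k,k_0\}$. Since $\phi(k_1)>0$, there is $c_1>0$ with $F(k_1,c_1)\ge0$. Put $\tilde k=(k+k_1)/2$ and $\tilde c=(c+c_1)/2$. By concavity, $\dot{\tilde k}\le F(\tilde k,\tilde c)$, and (\ref{VER}) gives
\[\int_0^Te^{-\rho t}u(\tilde c,\tilde k)dt\le V(\tilde k(0))-e^{-\rho T}V(k_1).\]
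Because $u(\tilde c,\tilde k)\ge u(c_1/2,k_1)$, the function $e^{-\rho t}u(\tilde c,\tilde k)$ is integrable. Now $u(c,k)\le2u(\tilde c,\tilde k)-u(c_1,k_1)$, so $e^{-\rho t}u(c,k)_+$ is integrable as well. Equality holds in (\ref{VER}) for $(k,c)$, and letting $T\to\infty$ gives (\ref{PAY}).

iii) Let $(k,c)$ be optimal, so that $\bar V\in\mathscr S$. Let $T_0\in\,]0,\infty]$ be the first time at which $k$ vanishes. For $T<T_0$, the tail after $T$ is admissible from $k(T)$. Hence
\[\bar V(\bar k)\le\int_0^Te^{-\rho t}u(c,k)dt+e^{-\rho T}\bar V(k(T)).\]
Thus (\ref{VER}) is an equality, and $c=c_{\bar V}(k)$ a.e.\ on $[0,T_0[$. The lower bound in ii) then forces $T_0=\infty$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{L3}}]
Since $\dot x\ge\gamma x$,
\[\int_0^\infty[\alpha(x(t))-\alpha(4x(t))]dt\le\frac1\gamma\int_1^\infty\frac{\alpha(k)-\alpha(4k)}kdk\le\frac{(\bar\gamma-\gamma)\log4}\gamma.\]
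Thus $r$ is integrable. For $k\ge1$, the choice $c=1$ and (\ref{MID}) give
\[S(k,p)\ge u(1,1)+\tfrac p2F(0,2)-pk[\alpha(k)-\alpha(2k)].\]
Because $q(t)\le1$ and $e^{-\rho t}q(t)x(t)\le1$, this implies (\ref{LOW}). Also $S(k,p)\le u(c^*(p,k),k)$, so $\sigma(\cdot,\lambda)$ is integrable for $\lambda\in\Lambda$.

Finally, let $p<p'$ and $c'=c^*(p',k)$. Using $c'$ in the maximum that defines $S(k,p)$ gives
\[(p'-p)u(c',k)\le p'S(k,p)-pS(k,p').\]
For $\lambda'>\lambda$, the integrand of $U(\lambda')$ is therefore at most
\[\frac{[\lambda'\sigma(t,\lambda)-\lambda\sigma(t,\lambda')]_+}{\lambda'-\lambda}.\]
By (\ref{LOW}), this is integrable whenever $\sigma(\cdot,\lambda)$ is.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{L4}}]
By hypothesis, $S(k,p)$ is nondecreasing in $k$. Since $D_+\bar V$ is nonincreasing,
\[Z(k)=S(k,D_+\bar V(k))=\rho\bar V(k)-\phi(k)D_+\bar V(k)\]
is nondecreasing. We have $(\bar V/\beta)'=-Z/(\phi\beta)$ a.e., and $(1/\beta)'=-\rho/(\phi\beta)$. By Theorem \ref{T1},
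\[\frac{\bar V(k)}{\beta(k)}-\lambda^*=\int_k^\infty\frac{Z(z)}{\phi(z)\beta(z)}dz\ge\frac{Z(k)}{\rho\beta(k)}.\]
Rearranging gives $\phi D_+\bar V\ge\rho\lambda^*\beta=\lambda^*\phi\beta'$.
\end{proof}

\end{document}
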